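\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}

\title{Minimax Regret of Safe Linear Leveling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safe linear leveling bandit, a learner observes a $d_z$-dimensional context, picks a $d_a$-dimensional action, and tries to hold a linear outcome at a target level without ever leaving a safe interval. The existing regret bound for this problem is $\tilde{\Oh}(d^{3/2}\sqrt T)$, where $d=d_z+d_a$. We propose CALE: Calibrate and Level, and show that it is minimax optimal, including logarithmic factors, wherever the target lies in the interval. For an interior target the optimal regret is of order $\sqrt{d_zT\log T}$, and the action dimension affects only an additive term that is polylogarithmic in $T$. For a target at an end of the interval, safety costs a further factor of $\sqrt{d_z+\log\log T}$. In fixed dimension and with noise level $R$, we also find the leading constants. The minimax regret is asymptotic to $R\sqrt{(2/\pi)d_zT\log T}$ for an interior target and oblivious contexts, and to $R\sqrt{2d_zT\log T\log\log T}$ for a target at an end. The upper bounds require the initial safe actions to have some unknown margin, and we show that linear regret can be unavoidable without one.
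\end{abstract}

\section{Introduction}\label{sec:intro}
Linear bandits model repeated decisions whose mean outcome is an unknown linear function of the decision. When the goal is a large outcome, optimistic algorithms have regret $\Oh(d\sqrt T\log T)$ \citep{abbasi}, and Thompson sampling has regret $\tilde\Oh(d^{3/2}\sqrt T)$ \citep{abeille}. \citet{li} show that a factor $\sqrt{\log T}$ is necessary when the action sets vary with time. \citet{foster} obtain a better dependence on $d$ for few actions by controlling the total error of an online regression.

Applications such as dosing also require every action to be safe. Linear bandits with an unknown constraint in each round are studied by \citet{amani}, \citet{moradipari} and \citet{pacchiano}, and a general reduction to regression is given by \citet{sridharan}. These works optimize a reward or loss subject to the constraint, and the benchmark rate in the linear case is $\tilde\Oh(d\sqrt T)$.

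Holding an outcome at a prescribed level is a different task. Without contexts or constraints it goes back to stochastic approximation, where \citet{lairobbins} obtain a cumulative squared deviation of order $\log T$. \citet{bregere} track a moving target, again without constraints. \citet{sale} introduce the safe linear leveling bandit, and their main theorem states a regret of order $T^{1/2}\log^{3/2}T\cdot d^{3/2}\log^{1/2}d$ for the algorithm SALE-LTS. \citet{escada} treat a kernel version. For a linear kernel their bounds are $\tilde\Oh(d\sqrt T)$, and they hold either without the safety constraint or for a single context and an interior target. We know of no lower bound for the model. This paper settles its minimax rate.

\begin{tcolorbox}[colback=gray!15,colframe=gray!15]
\textbf{Key Contributions}
\begin{itemize}[leftmargin=*]
\item We propose CALE in \S\ref{sec:algo}. It reduces the action set to a segment and then runs a regression on the context alone.
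\item We bound its regret against adaptive contexts in \S\ref{sec:regret}. Let $\Delta$ be the distance from the target to the nearer end of the safe interval, and $H=d_z+\log\log T$. At a fixed confidence level, and up to an additive $\tilde\Oh(d^3)$, the bound has order
\[
\sqrt{d_zT\log T}+\min\big\{\sqrt{Hd_zT\log T},\ Hd_z\log T/\Delta\big\}.
\]
\item We prove a matching lower bound for every $\Delta$ in \S\ref{sec:lower}. In fixed dimension the leading constants also match, both for $\Delta=0$ and for $\Delta>0$ with oblivious contexts. In the second case safety is asymptotically free.
\end{itemize}
\end{tcolorbox}

\section{Problem Formulation}\label{sec:prob}
\paragraph{Notation}
We use the model and notation of \citet{sale}. Concatenation of vectors is written $z\diamond a$, and $\norm{x}_V=\sqrt{x^\top Vx}$. Unmarked norms are Euclidean, $\preceq$ is the Loewner order, and $(x)_+=\max\{x,0\}$. The context set $\Z\subset\mathbb R^{d_z}$ and the action set $\A\subset\mathbb R^{d_a}$ are compact and convex, with $d_z,d_a\ge1$. We put $d=d_z+d_a$ and $\X=\Z\times\A$. The horizon $T\ge3$ is known.

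\paragraph{Observations}
In round $t$ the learner receives a context $z_t$ and a safe \emph{seed} $x^0_t\in\X_t\coloneqq\{z_t\diamond a:a\in\A\}$. It plays $x_t=z_t\diamond a_t$ and observes $o_t=x_t^\top\theta_*+\xi_t$. We write $\theta_*=\theta^z\diamond\theta^a$ and $f(z,a)=(z\diamond a)^\top\theta_*$. Contexts and seeds may be produced by any randomized rule that depends on $\theta_*$ and on the past. The contexts are \emph{oblivious} if they form a fixed sequence. The $\sigma$-field $\F_{t-1}$ contains everything up to and including the choice of $x_t$.

\paragraph{Safety and Regret}
A target $K$ and an interval $[C_1,C_2]\ni K$ are given. Round $t$ is safe if $x_t^\top\theta_*\in[C_1,C_2]$. A policy is \emph{$\delta$-safe} if, on every instance, all rounds are safe with probability at least $1-\delta$. We define
\[
R_T=\sum_{t=1}^T|x_t^\top\theta_*-K|,\qquad W=C_2-C_1,\qquad \Delta=\min\{K-C_1,\,C_2-K\}.
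\]

\begin{assumption}\label{a:noise}
$\E[e^{\lambda\xi_t}\mid\F_{t-1}]\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$ and all $t$, where $R>0$ is known.
\end{assumption}
\begin{assumption}\label{a:norm}
$\norm{\theta_*}\le S$, and $\norm x\le L$ on $\X$, where $S$ and $L$ are known.
\end{assumption}
\begin{assumption}\label{a:reach}
For some $\gamma>0$ and every $z\in\Z$, the range of $f(z,\cdot)$ contains $[K-\gamma,K+\gamma]$.
\end{assumption}
\begin{assumption}\label{a:seed}
For some $\rho\in(0,LS]$ and every $t$, we have $C_1+\rho\le (x_t^0)^\top\theta_*\le C_2-\rho$.
\end{assumption}

The learner need not know $\gamma$ or $\rho$. The first two assumptions are those of \citet{sale}. Their third assumption says that $K$ is attainable in every context for every $\theta$ within distance $\epsilon$ of $\theta_*$. It implies Assumption~\ref{a:reach} unless both $K=0$ and $0\in\X$. Indeed, if $K\ne0$, apply it to $(1\pm c)\theta_*$ for a small $c>0$. If $0\notin\X$, the minimax theorem gives $\gamma=\epsilon\min_{x\in\X}\norm x$. Assumption~\ref{a:seed} does not appear in their paper, but it cannot be dropped.

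\begin{proposition}\label{p:margin}
There are two instances with safe seeds, satisfying Assumptions~\ref{a:noise}--\ref{a:reach} and those of \citet{sale}, such that any policy that is $\delta$-safe on both has $R_T=T$ with probability at least $1-2\delta$.
\end{proposition}
\begin{proof}
Take $\Z=\{1\}$, $\A=[-1,1]$, $\theta_*=(1,\pm2)$, $(C_1,K,C_2)=(1,2,3)$, standard normal noise, and seed action $0$. Up to the choice of the first nonzero action, the history has the same law in both instances. That action is unsafe in one instance if it is positive, and in the other if it is negative. Each case thus has probability at most $\delta$.
\end{proof}
SALE-LTS is $\delta$-safe, so its $\sqrt T$ guarantee needs a hypothesis of this kind as well. The gap is in the last step of Lemma~1 of \citet{sale}, which passes from the widths of the played actions to the widths of all actions.

\paragraph{Key Challenges}
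The usual analysis charges each round the width of a $d$-dimensional confidence ellipsoid of squared radius $d\log T$. This loses in three ways. A target can be reached along a single direction of the action set, so the other directions need only a rough estimate. Away from the ends of the interval, a round should cost its actual prediction error, which is much smaller than the width. At an end the width must be paid, and we then need an ellipsoid of squared radius $d_z+\log\log T$ that stays valid for adaptive contexts.

\section{CALE Algorithm}\label{sec:algo}
CALE takes a confidence level $\delta\in(0,1/2]$, a resolution $0<\varepsilon\le\varepsilon_0\coloneqq\min\{W/4,LS\}$, and a real number $m\ge4$. It uses the constants
\begin{gather*}
k=d_z+1,\quad \ell=\log(1+T),\quad J=1+\frac{2\ell}{m^2},\quad D=km^2+1+2\log\frac{4J}{\delta},\quad B=4LS,\\
\alpha=R\sqrt{d\ell+2\log(4/\delta)}+LS,\qquad \beta=\frac{R\sqrt D+B}{1-2/m},\qquad \kappa=\frac1{6m\sqrt{D\ell}},\qquad \eta=\kappa\varepsilon .
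\end{gather*}
Note that $\kappa<1/100$. If Algorithm~\ref{alg} halts, it plays the seeds from then on.

\begin{algorithm}[ht]
\caption{CALE algorithm}\label{alg}
\begin{algorithmic}[1]
\WHILE{the current round $t$ has $\max_{x\in\X_t}\alpha\norm x_{G_t^{-1}}>\eta/2$}
\STATE Play a maximizer of $\norm x_{G_t^{-1}}$ over $\hat\X^s_t\cup\{x_t^0\}$ \hfill(calibration round)
\ENDWHILE
\STATE Call the current round $\tau$, form the segment \eqref{eq:segment}, and halt if $g<\varepsilon$
\FOR{$t=\tau,\dots,T$}
\IF{$\omega_t>\varepsilon$}
\STATE Play $x_t^0$ \hfill(seed round)
\ELSE
\STATE Compute $u_t$ by \eqref{eq:aim}. Halt if $u_t\notin[0,g]$, and otherwise play $a(u_t)$ \hfill(leveling round)
\ENDIF
\STATE Update $V_t$ and $v_t$ by \eqref{eq:update} and \eqref{eq:discount}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Calibration}
Let $G_t=L^2I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=G_t^{-1}\sum_{s<t}o_sx_s$. We use the proxy safe set of \citet{sale},
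\[
\hat\X_t^s=\{x\in\X_t:\ C_1+\alpha\norm x_{G_t^{-1}}\le x^\top\hat\theta_t\le C_2-\alpha\norm x_{G_t^{-1}}\},
\]
and play the least certain safe point, as in \citet{sui}. In round $\tau$ we freeze the action block $\hat\theta^a$ of $\hat\theta_\tau$. Let $a_-$ and $a_+$ minimize and maximize $a^\top\hat\theta^a$ over $\A$, and put
\begin{equation}\label{eq:segment}
U(a)=(a-a_-)^\top\hat\theta^a,\qquad g=U(a_+),\qquad a(u)=a_-+\frac ug(a_+-a_-).
\end{equation}
We call $U(a)$ the \emph{dose} of $a$. For $u\in[0,g]$, the action $a(u)$ lies in $\A$ and has dose $u$.

\paragraph{Safety Mechanism}
The label $y_t=U(a_t)+K-o_t$ estimates the dose that would have hit the target. This is the correction used in stochastic approximation \citep{lairobbins}. We regress it on $\phi_t=(1\diamond z_t/L)/\sqrt2\in\mathbb R^k$, which has norm at most one. Start from $V_\tau=I$ and $v_\tau=0$, and let
\begin{equation}\label{eq:update}
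\hat w_t=V_t^{-1}v_t,\quad h_t=\norm{\phi_t}^2_{V_t^{-1}},\quad \omega_t=\beta\sqrt{h_t},\quad
\bar V_t=V_t+\phi_t\phi_t^\top,\quad \bar v_t=v_t+y_t\phi_t .
\end{equation}
The rounds from $\tau$ onward are divided into epochs. An epoch that began in round $t_0$ ends with the first $t$ for which $\log(\det\bar V_t/\det V_{t_0})\ge km^2$. We set
\begin{equation}\label{eq:discount}
(V_{t+1},v_{t+1})=\begin{cases}\big(m^{-2}\bar V_t+(1-m^{-2})I,\ m^{-2}\bar v_t\big)&\text{if an epoch ends with round }t,\\ (\bar V_t,\bar v_t)&\text{otherwise.}\end{cases}
\end{equation}
Determinant-based epochs are due to \citet{abbasi}, and discounted ridge regression is used by \citet{russac} for drifting parameters. Here the parameter is fixed. The discount shrinks the error inherited from earlier epochs, so that $\beta$ pays for the growth of the determinant in one epoch only.

\paragraph{Acquisition Strategy}
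In a leveling round the learner plays the dose
\begin{equation}\label{eq:aim}
u_t=\phi_t^\top\hat w_t+s_t,\qquad s_t=\text{the point of }\Big[\omega_t-\tfrac{K-C_1}2,\ \tfrac{C_2-K}2-\omega_t\Big]\text{ nearest to }0 .
\end{equation}
This interval is nonempty because $\omega_t\le W/4$, and $|s_t|=(\omega_t-\Delta/2)_+$. The learner is therefore greedy whenever the width is at most $\Delta/2$.

\section{Regret Analyses}\label{sec:regret}
\subsection{Main Results}
Assumptions~\ref{a:noise}--\ref{a:seed} hold throughout this section. We read $1/\Delta$ as $\infty$ if $\Delta=0$, and define
\[
N=2d\ell\Big(\frac{24LS\alpha}{\rho\eta}\Big)^2+\frac{3k\ell\beta^2}{\varepsilon^2}.
\]

\begin{thm}\label{t:finite}
With probability at least $1-\delta$, the following statements hold. All rounds of CALE are safe. If $\varepsilon\le\gamma/4$, it does not halt. Its regret over the rounds before it halts, which is $R_T$ if it does not halt, is at most
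\[
6R\sqrt{T\big(k\ell+4\log\tfrac4\delta\big)}+18LS\sqrt{T\ell}+2\min\Big\{\beta\sqrt{kT\ell},\ \frac{\beta^2k\ell}{\Delta}\Big\}+WN .
\]
\end{thm}

For $m=4$ and fixed $R,L,S$, we have $\beta^2=\Oh(d_z+\log(\ell/\delta))$ and $N=\Oh(d^3\log^4(T/\delta)/(\rho\varepsilon)^2)$. The additive term of \citet{sale} is also cubic in $d$.

If $\gamma$ is unknown, start a new run in the round after each halt, using $(2^{1-i}\varepsilon_0,2^{-i}\delta)$ in place of $(\varepsilon,\delta)$ in run $i$. Apply Theorem~\ref{t:finite} conditionally to each run. With probability at least $1-\delta$, all rounds are safe, there are at most $1+\lceil\log_2(4\varepsilon_0/\gamma)\rceil_+$ runs, and each costs at most its own bound plus $W$. The next theorem uses a single run, and its tuning also needs neither $\gamma$ nor $\rho$.

\begin{thm}\label{t:sharp}
Fix $d_z,d_a,R,L,S,C_1,C_2,K,\rho,\gamma$. Run CALE with $m=\max\{4,(\log\log T)^{1/4}\}$ and $\varepsilon=\varepsilon_0/\ell$. The following hold as $T\to\infty$, uniformly over instances.
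\begin{enumerate}[label=(\alph*)]
\item If $\Delta>0$, $\delta=1/T$ and the contexts are oblivious, then $\E R_T\le(1+o(1))\,R\sqrt{(2/\pi)\,d_zT\log T}$.
\item For any $K$, any context rule and any $\delta\in[1/T,1/2]$, with probability at least $1-\delta$,
\[
R_T\le(1+o(1))\,R\sqrt{2d_zT\log T\,\log\big(\delta^{-1}\log T\big)} .
\]
\end{enumerate}
\end{thm}

\subsection{Preliminary Results}
The epochs and the quantities $V_t,h_t$ depend only on $\tau$ and the contexts, so we regard them as defined up to round $T$ even after a halt. Unmarked sums over $t$ run from $\tau$ to $T$. Since $V_t\succeq I$, we have $h_t\le1$. We first recall the self-normalized inequality.

\begin{proposition}[\citealp{abbasi}, Theorem 1]\label{p:sn}
Let $A_0\succ0$ be fixed, let $\psi_t$ be $\F_{t-1}$-measurable vectors, and let $A_t=A_0+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-\delta'$, for all $t$,
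\[
\Big\lVert\sum\nolimits_{s\le t}\psi_s\xi_s\Big\rVert^2_{A_t^{-1}}\le R^2\Big(\log\frac{\det A_t}{\det A_0}+2\log\frac1{\delta'}\Big).
\]
\end{proposition}

The next lemma shows that discounting costs little. In its last part the leading coefficient tends to $d_z$ as $m$ grows, although the regression has $d_z+1$ coordinates. Its proof is in Appendix~\ref{app:pot}.

\begin{lemma}\label{l:pot}
There are at most $J-1$ discounts, and hence at most $J$ epochs. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{t\in\mathcal I}\log(1+h_t)\le k\log(1+|\mathcal I|)+2k\ell/m$ for every $\mathcal I\subseteq\{\tau,\dots,T\}$;
\item $\sum_th_t\le2\sum_t\log(1+h_t)\le3k\ell$;
\item $\sum_t\sqrt{h_t}\le\sqrt{(d_z+2k/m)T\ell}+2\sqrt{JT}+3k\ell$.
\end{enumerate}
\end{lemma}

We also need the classical energy identity of recursive least squares \citep{laiwei,azoury}, adapted to \eqref{eq:discount}. Write $\bar w_t=\bar V_t^{-1}\bar v_t$.

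\begin{lemma}\label{l:energy}
Run \eqref{eq:update}--\eqref{eq:discount} with arbitrary labels $y_t=\phi_t^\top w+\nu_t$, and let $e_t=\phi_t^\top(\hat w_t-w)$. If an epoch ends with round $t$, then
\begin{equation}\label{eq:contract}
\norm{\hat w_{t+1}-w}^2_{V_{t+1}}\le m^{-2}\norm{\bar w_t-w}^2_{\bar V_t}+\norm w^2 .
\end{equation}
Also, for every $n\le T$,
\begin{equation}\label{eq:energy}
\sum_{t=\tau}^n\frac{(e_t-\nu_t)^2}{1+h_t}\le J\norm w^2+\sum_{t=\tau}^n\nu_t^2 .
\end{equation}
\end{lemma}
\begin{proof}
At a discount, $V_{t+1}(\hat w_{t+1}-w)=m^{-2}\bar V_t(\bar w_t-w)-(1-m^{-2})w$. Take the inner product with $\hat w_{t+1}-w$ and apply the Cauchy--Schwarz inequality to get \eqref{eq:contract}. In every round, $\bar w_t-w=\hat w_t-w+(\nu_t-e_t)\bar V_t^{-1}\phi_t$ and $\norm{\phi_t}^2_{\bar V_t^{-1}}=h_t/(1+h_t)$. Expanding the square gives
\[
\norm{\bar w_t-w}^2_{\bar V_t}=\norm{\hat w_t-w}^2_{V_t}+\nu_t^2-\frac{(e_t-\nu_t)^2}{1+h_t}.
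\]
The squared distance starts at $\norm w^2$, and each discount adds at most $\norm w^2$ to it. Summing proves \eqref{eq:energy}.
\end{proof}

\subsection{Main Events}
Let $e_t^\xi$ be the error $e_t$ of Lemma~\ref{l:energy} for $w=0$ and $\nu_t=-\xi_t$. Let $t_0(t)$ be the first round of the epoch of $t$. Define
\begin{align*}
E_1&=\big\{\norm{\hat\theta_t-\theta_*}_{G_t}\le\alpha\text{ for all }t\le T\big\},\\
E_2&=\Big\{\big\lVert\textstyle\sum_{s=t_0(t)}^t\phi_s\xi_s\big\rVert_{\bar V_t^{-1}}\le R\sqrt D\text{ for all }\tau\le t\le T\Big\},\\
E_3&=\Big\{\textstyle\sum_t(e^\xi_t)^2\le6R^2\big(k\ell+4\log\frac4\delta\big)\Big\},\qquad E=E_1\cap E_2\cap E_3 .
\end{align*}

\begin{lemma}\label{l:events}
$\Prob(E)\ge1-\delta$.
\end{lemma}
\begin{proof}
We have $G_t(\hat\theta_t-\theta_*)=\sum_{s<t}x_s\xi_s-L^2\theta_*$, so Proposition~\ref{p:sn} shows that $E_1$ fails with probability at most $\delta/4$. Next apply the proposition conditionally at the start of each epoch, with $A_0=V_{t_0}$ and $\delta'=\delta/(4J)$. The log-determinant grows by at most $km^2+\log2$ within an epoch. Hence $E_2$ fails with probability at most $\delta/4$.

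For $E_3$, rearrange \eqref{eq:energy} as
\[
Y\coloneqq\sum_t\frac{(e_t^\xi)^2}{1+h_t}\le\sum_t\frac{h_t\xi_t^2}{1+h_t}-2\sum_t\frac{e_t^\xi\xi_t}{1+h_t}.
\]
Averaging Assumption~\ref{a:noise} over a Gaussian $\lambda$ gives $\E[e^{c\xi_t^2/(2R^2)}\mid\F_{t-1}]\le(1-c)^{-1/2}$ for $0\le c<1$. Take $c=h_t/(1+h_t)$ and apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta/4$, the first sum on the right is at most $R^2\sum_t\log(1+h_t)+2R^2\log(4/\delta)$. Similarly, Assumption~\ref{a:noise} with $\lambda=-e_t^\xi/(2R^2(1+h_t))$ bounds the remaining term by $Y/2+4R^2\log(4/\delta)$, with the same probability. By Lemma~\ref{l:pot}(ii), $Y\le R^2(3k\ell+12\log(4/\delta))$. Finally, $\sum_t(e_t^\xi)^2\le2Y$.
\end{proof}

\subsection{Bounding the Regret}
We work on $E$. The first step, proved in Appendix~\ref{app:cal}, is the only one that uses the margin $\rho$.

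\begin{lemma}\label{l:cal}
All calibration rounds are safe, and there are at most $2d\ell\,(24LS\alpha/(\rho\eta))^2$ of them. If $\tau\le T$, then
\begin{equation}\label{eq:calibrated}
|(a-a')^\top(\hat\theta^a-\theta^a)|\le\eta\qquad\text{for all }a,a'\in\A .
\end{equation}
\end{lemma}

The accuracy $\eta$ is far coarser than $T^{-1/2}$. It suffices because, on the segment, the bias of a label is a small multiple of the learner's own error.

\begin{lemma}\label{l:reduce}
Suppose $\tau\le T$ and $g\ge\varepsilon$. There are $r\in[1-\kappa,1+\kappa]$ and $w_*\in\mathbb R^k$ with $\norm{w_*}\le B$ such that, with $u_t^*=\phi_t^\top w_*$,
\begin{equation}\label{eq:gain}
f(z_t,a(u))-K=r(u-u_t^*)\qquad\text{for all }u .
\end{equation}
Define $b_t$ by $y_t=u_t^*+b_t-\xi_t$. Then $|b_t|\le\kappa|u_t-u_t^*|$ in leveling rounds, and $|b_t|\le3\eta$ in seed rounds.
\end{lemma}
\begin{proof}
Let $r=(a_+-a_-)^\top\theta^a/g$. By \eqref{eq:calibrated}, $|r-1|\le\eta/g\le\kappa$. Set
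\[
w_*=\frac{\sqrt2}r\big((K-a_-^\top\theta^a)\diamond(-L\theta^z)\big).
\]
Then $ru_t^*=K-f(z_t,a_-)$, which gives \eqref{eq:gain}. The target is attainable, so $|K|\le LS$ and $\norm{w_*}\le2\sqrt2LS/r\le B$.

We have $b_t=U(a_t)-u_t^*-(f(z_t,a_t)-K)$. In a leveling round this equals $(1-r)(u_t-u_t^*)$. In any round it equals
\[
(a_t-a_-)^\top(\hat\theta^a-\theta^a)-(1-r)u_t^* .
\]
Choose $a\in\A$ with $f(z_t,a)=K$. Then $|ru_t^*|=|(a-a_-)^\top\theta^a|\le g+\eta$, and therefore $|b_t|\le\eta+\eta(1+\kappa)/(1-\kappa)\le3\eta$.
\end{proof}

\begin{lemma}\label{l:conf}
In the setting of Lemma~\ref{l:reduce}, $\norm{\hat w_t-w_*}_{V_t}\le\beta$ in every round $t\ge\tau$ such that CALE has not halted before $t$. Moreover, the sum of $b_t^2$ over all seed and leveling rounds is at most $kR^2+B^2$.
\end{lemma}
\begin{proof}
We use induction, with the added claim that the distance is at most $\beta/m+B$ at the start of each epoch. Both claims hold at $\tau$, where $\hat w_\tau=0$ and $V_\tau=I$.

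Assume them up to round $t$, and suppose that CALE does not halt in round $t$. A leveling round $i\le t$ has $|u_i-u_i^*|\le\omega_i+|s_i|\le2\omega_i$. A seed round $i\le t$ has $\eta\le\kappa\omega_i$. In both cases Lemma~\ref{l:reduce} gives $|b_i|\le3\kappa\omega_i$. By Lemma~\ref{l:pot}(ii),
\begin{equation}\label{eq:bias}
\sum_{i=\tau}^tb_i^2\le27\kappa^2\beta^2k\ell\le\frac{\beta^2k}{m^2D}\le\frac{\beta^2}{m^2}.
\end{equation}
With $t_0=t_0(t)$, we have
\[
\bar V_t(\bar w_t-w_*)=V_{t_0}(\hat w_{t_0}-w_*)+\sum_{i=t_0}^t\phi_ib_i-\sum_{i=t_0}^t\phi_i\xi_i .
\]
Take the $\bar V_t^{-1}$-norm, and note that $\bar V_t$ dominates both $V_{t_0}$ and $\sum_{i=t_0}^t\phi_i\phi_i^\top$. The induction hypothesis, \eqref{eq:bias} and $E_2$ give
\[
\norm{\bar w_t-w_*}_{\bar V_t}\le(\beta/m+B)+\beta/m+R\sqrt D=\beta .
\]
If the epoch continues, this is the claim for $t+1$. If it ends, \eqref{eq:contract} bounds the new distance by $\beta/m+B\le\beta$. The last assertion follows from the middle bound in \eqref{eq:bias}, since $\beta^2\le8(R^2D+B^2)$, $m\ge4$ and $k\le D$.
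\end{proof}

\paragraph{Safety and Halting}
In a leveling round, Lemma~\ref{l:conf} gives $|u_t-u_t^*-s_t|\le\omega_t$. By \eqref{eq:aim}, $u_t-u_t^*$ lies in $[-(K-C_1)/2,(C_2-K)/2]$. Since $0<r<2$, the round is safe by \eqref{eq:gain}. All other rounds are calibration rounds or play a seed.

Now let $\varepsilon\le\gamma/4$. Assumption~\ref{a:reach} and \eqref{eq:calibrated} give $g\ge2\gamma-\eta\ge\varepsilon$, as well as $f(z_t,a_-)\le K-\gamma+\eta$ and $f(z_t,a_+)\ge K+\gamma-\eta$. By \eqref{eq:gain}, both $u_t^*$ and $g-u_t^*$ are at least $(\gamma-\eta)/r\ge2\varepsilon$. Whenever $u_t$ is computed, $|u_t-u_t^*|\le2\omega_t\le2\varepsilon$. Hence CALE never halts.

\paragraph{Decomposition}
A seed round has $h_t>\varepsilon^2/\beta^2$. By Lemmas~\ref{l:pot}(ii) and~\ref{l:cal}, there are at most $N$ calibration and seed rounds, and each costs at most $W$. The estimator is linear in the labels, so $\phi_t^\top(\hat w_t-w_*)=e_t^\xi+e_t^b$, where $e_t^b$ is the error of Lemma~\ref{l:energy} for $w=w_*$ and $\nu_t=b_t$. Let $\mathcal L$ be the set of leveling rounds. By \eqref{eq:gain}, the regret before halting is at most
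\begin{equation}\label{eq:decomp}
WN+(1+\kappa)\Big(\underbrace{\sum\nolimits_t|e_t^\xi|}_{\text{Term 1}}+\underbrace{\sum\nolimits_{t\in\mathcal L}|e_t^b|}_{\text{Term 2}}+\underbrace{\sum\nolimits_{t\in\mathcal L}|s_t|}_{\text{Term 3}}\Big).
\end{equation}

\paragraph{Bounding Term 1}
By $E_3$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:t1}
\text{Term 1}\le R\sqrt{6T(k\ell+4\log(4/\delta))}.
\end{equation}

\paragraph{Bounding Term 2}
View $e^b$ and $b$ as vectors indexed by the seed and leveling rounds. By \eqref{eq:energy}, $\norm{e^b-b}^2\le2JB^2+2\norm b^2$. Lemma~\ref{l:conf} gives $\norm b\le R\sqrt k+B$. Hence
\begin{equation}\label{eq:t2}
\text{Term 2}\le\sqrt T\,\norm{e^b}\le4B\sqrt{JT}+3R\sqrt{kT}.
\end{equation}

\paragraph{Bounding Term 3}
Since $(\omega-\Delta/2)_+\le\min\{\omega,\omega^2/(2\Delta)\}$,
\begin{equation}\label{eq:t3}
\text{Term 3}\le\min\Big\{\beta\sum\nolimits_t\sqrt{h_t},\ \frac{3\beta^2k\ell}{2\Delta}\Big\}.
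\end{equation}
Insert \eqref{eq:t1}--\eqref{eq:t3} in \eqref{eq:decomp}, and use $\sum_t\sqrt{h_t}\le\sqrt{3kT\ell}$, $J\le9\ell/8$ and $\kappa<1/100$. Together with Lemma~\ref{l:events}, this proves Theorem~\ref{t:finite}. \qed

\subsection{The Leading Constants}
We now prove Theorem~\ref{t:sharp}. For large $T$ we have $\varepsilon\le\gamma/4$, so \eqref{eq:decomp} bounds $R_T$ on $E$. Here $N$ and $\beta$ are polylogarithmic in $T$, $\kappa\to0$, $m\to\infty$ and $J=o(\ell)$. By \eqref{eq:t2} and Lemma~\ref{l:pot}(iii),
\begin{equation}\label{eq:asym}
WN+\text{Term 2}=o(\sqrt{T\ell}),\qquad\sum\nolimits_t\sqrt{h_t}\le(1+o(1))\sqrt{d_zT\ell}.
\end{equation}
Since $m^2=o(\log\log T)$, we also have $\beta\le(1+o(1))R\sqrt{2\log(\delta^{-1}\log T)}$. Term 1 is $\Oh(\sqrt{T\ell})$ by \eqref{eq:t1}, so \eqref{eq:t3} proves part (b).

In part (a), Term 3 is polylogarithmic, and the complement of $E$ adds at most $2LS$ to $\E R_T$. It remains to bound the mean of Term 1. We use the following form of Lindeberg's argument, proved in Appendix~\ref{app:clt}.

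\begin{lemma}\label{l:clt}
Let $c_s$ be deterministic, with $\sum_sc_s^2\le1$ and $\max_s|c_s|\le\lambda$. Then $\E|\sum_sc_s\xi_s|\le R(\sqrt{2/\pi}+C\lambda^{1/3})$ for a universal constant $C$.
\end{lemma}

Condition on the value of $\tau$. Since $\{\tau=t\}\in\F_{t-1}$, Assumption~\ref{a:noise} still holds from round $\tau$ onward. The contexts are oblivious, so the epochs and the matrices $V_t$ are now deterministic. Let $p_{t,s}=m^{-2j}$, where $j$ is the number of epochs that end in rounds $s,\dots,t-1$. Then
\[
V_t=I+\sum_{s=\tau}^{t-1}p_{t,s}\phi_s\phi_s^\top,\qquad e_t^\xi=-\sum_{s=\tau}^{t-1}c_{t,s}\xi_s,\qquad c_{t,s}=p_{t,s}\phi_t^\top V_t^{-1}\phi_s .
\]
From $p_{t,s}\le1$ we get $\sum_sc_{t,s}^2\le h_t$. From $V_t\succeq p_{t,s}V_s$ we get $|c_{t,s}|\le\sqrt{h_th_s}$.

Let $\mathcal I=\{s:h_s>1/\ell\}$, so that $|\mathcal I|\le3k\ell^2$. Split $e_t^\xi=e_t'+e_t''$, where $e'_t$ collects the terms with $s\notin\mathcal I$. Lemma~\ref{l:clt} gives
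\[
\E|e_t'|\le R\sqrt{h_t}\,\big(\sqrt{2/\pi}+C\ell^{-1/6}\big).
\]
The remainder $e_t''$ is the error of Lemma~\ref{l:energy} for $w=0$ and $\nu_t=-\xi_t\mathbb I\{t\in\mathcal I\}$. Take expectations in \eqref{eq:energy}. The cross terms vanish, and Lemma~\ref{l:pot}(i) yields
\[
\E\sum_t(e_t'')^2\le2R^2\sum_{t\in\mathcal I}\frac{h_t}{1+h_t}\le2R^2\Big(k\log(1+3k\ell^2)+\frac{2k\ell}m\Big)=o(\ell).
\]
Thus $\E\sum_t|e_t''|=o(\sqrt{T\ell})$. With \eqref{eq:asym}, the mean of Term 1 is at most $(1+o(1))R\sqrt{(2/\pi)d_zT\ell}$, uniformly in $\tau$. This proves part (a). \qed

\section{Lower Bounds}\label{sec:lower}
\subsection{Statements}
Fix $R>0$ and $C_1<C_2$, and put $M=|C_1|+|C_2|+W$. We use the following family of instances. The sets $\Z$ and $\A$ are unit balls, the noise is i.i.d.\ $\mathcal N(0,R^2)$, and $\theta_*=\vartheta\diamond(M,0,\dots,0)$ with $\norm\vartheta\le W/4$. The seed action is always $((C_1+C_2)/(2M),0,\dots,0)$. All four assumptions hold with $L=\sqrt2$, $S=M+W$ and $\rho=\gamma=W/4$. Let
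\[
\Gamma_T=R\sqrt{d_zT\log(T/d_z^2)}.
\]

\begin{thm}\label{t:lower}
The following hold for large $T$, uniformly over $d_z\le T^{1/4}$, $d_a$, $K\in[C_1,C_2]$, $\delta\in[1/T,1/10]$ and policies.
\begin{enumerate}[label=(\alph*)]
\item Every policy, safe or not, has an oblivious instance with $\E R_T\ge(\sqrt{2/\pi}-o(1))\Gamma_T$, and one with $\Prob(R_T\ge\Gamma_T/9)\ge1/2$.
\item Every $\delta$-safe policy has an oblivious instance on which, with probability at least $1-\delta-o(1)$,
\[
R_T\ge(1-o(1))\sqrt{2\log(\delta^{-1}\log T)}\;\Gamma_T-\Delta T .
\]
\item Every $\delta$-safe policy has an instance with $\Prob\big(R_T\ge\sqrt{d_z}\,\Gamma_T/100-\Delta T\big)\ge1/4$.
\end{enumerate}
\end{thm}
Part (b) uses safety only for oblivious contexts, whereas part (c) uses it for adaptive ones.

Consider all instances of dimensions $d_z,d_a$ that satisfy Assumptions~\ref{a:noise}--\ref{a:seed} with the constants above. Let $R_T^*$ be the infimum of the numbers $x$ for which some policy, on every such instance, with probability at least $1-\delta$, is safe in all rounds and has $R_T\le x$.

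\begin{corollary}\label{c:minimax}
Fix $R,C_1,C_2$ and $\delta\le1/10$, and let $H=d_z+\log\log T$. For $T\ge\max\{T_0,d^8\}$ and every $K\in[C_1,C_2]$,
\[
R_T^*=\Theta\Big(\sqrt{d_zT\log T}+\min\Big\{\sqrt{Hd_zT\log T},\ \frac{Hd_z\log T}\Delta\Big\}\Big),
\]
where $T_0$ and the implied constants depend only on $R,C_1,C_2,\delta$. If the dimensions and $K$ are also fixed, then:
\begin{enumerate}[label=(\roman*)]
\item for $\Delta=0$, we have $R_T^*=(1+o(1))R\sqrt{2d_zT\log T\log\log T}$;
\item for $\Delta>0$, the minimax expected regret over oblivious contexts is $(1+o(1))R\sqrt{(2/\pi)d_zT\log T}$, whether or not policies are required to be $\delta$-safe.
\end{enumerate}
\end{corollary}
\begin{proof}
Statements (i) and (ii) follow from Theorems~\ref{t:sharp} and~\ref{t:lower}, with safety given by Theorem~\ref{t:finite}. The upper bound in the display is Theorem~\ref{t:finite} with $m=4$ and $\varepsilon=W/16$, since $N=\Oh(T^{3/8}\log^4T)$.

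Theorem~\ref{t:lower}(a) gives the first term of the lower bound. Apply parts (b) and (c) to the first $T'$ rounds, where $\sqrt T\le T'\le T$. They give $R_T^*\ge c\sqrt{Hd_zT'\log T}-\Delta T'$ for a constant $c>0$. Take $T'=\min\{T,\lfloor c^2Hd_z\log T/(4\Delta^2)\rfloor\}$. If $T'\ge T/H$, this choice is admissible and gives $R_T^*\ge\frac c2\sqrt{Hd_zT'\log T}$, which has the order of the minimum. If $T'<T/H$, then $Hd_z\log T/\Delta=\Oh(\sqrt{d_zT\log T})$, and the first term suffices.
\end{proof}

\subsection{The Construction}
By symmetry, assume $\Delta=C_2-K$. Put $p_t=C_2-Ma_{t,1}$. The learner effectively observes $z_t^\top\vartheta+\xi_t$. Round $t$ costs $|p_t-\Delta-z_t^\top\vartheta|$, and it is unsafe if $p_t<z_t^\top\vartheta$.

We use contexts of geometrically growing length, an idea of \citet{li}. Let
\[
n=\lfloor T/d_z\rfloor,\quad\lambda_0=1+(4R/W)^2(2d_z+9\log T),\quad h=\frac1n\log\frac n{\lambda_0\log n},\quad\lambda_i=\lambda_0(1+h)^i .
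\]
There are $n$ blocks $i=0,\dots,n-1$, each of $d_z$ rounds. Round $j$ of block $i$ has context $\sqrt{h\lambda_i}\,q_{i,j}$, where $(q_{i,j})_j$ is an orthonormal basis. The contexts lie in $\Z$ because $h\lambda_i\le h\lambda_0e^{hn}\le1$. Any remaining rounds have context $0$. Since $nh=\log(T/d_z^2)+\Oh(\log\log T)$,
\begin{equation}\label{eq:scale}
nd_zR\sqrt h=(1+o(1))\Gamma_T .
\end{equation}

Draw $\vartheta\sim\mathcal N(0,R^2I/\lambda_0)$. The inequality $\Prob(\chi^2_\nu>2\nu+3x)\le e^{-x}$ \citep{laurent} shows that $\norm\vartheta>W/4$ has probability at most $T^{-3}$. By the Cauchy--Schwarz inequality, this event contributes $o(1)$ to $\E R_T$. Bounds under this prior therefore pass to some instance in the family, at a loss of $T^{-3}$ in probability or $o(1)$ in expectation. Under the prior, a $\delta$-safe policy is unsafe with probability at most $\delta+T^{-3}$.

Suppose the bases are independent of $\vartheta$ and of the noise. At the start of block $i$ the posterior is $\mathcal N(\mu_i,\sigma_i^2I)$, with $\sigma_i=R/\sqrt{\lambda_i}$. Observations within the block leave it unchanged on the orthogonal complement of the directions already used. Let $\mathcal H_t$ be the learner's information once it has chosen $a_t$. For $t$ in block $i$,
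\begin{equation}\label{eq:post}
z_t^\top\vartheta\mid\mathcal H_t\ \sim\ \mathcal N(z_t^\top\mu_i,\,R^2h).
\end{equation}

\subsection{Proof of Theorem~\ref{t:lower}}
\paragraph{Part (a)}
Use the standard basis in every block. By \eqref{eq:post}, each of the $nd_z$ rounds has expected cost at least $R\sqrt{2h/\pi}$. Each also costs less than $R\sqrt h/4$ with probability at most $1/5$. By Markov's inequality, with probability at least $3/5$, at least half of them cost $R\sqrt h/4$ or more. Both claims now follow from \eqref{eq:scale}.

\paragraph{Part (b)}
As in the iterated logarithm bound for sequential tests \citep{farrell}, well separated scales give separate chances of failure. Use the standard basis again. Fix $\epsilon\in(0,1)$ and put $b=(1-\epsilon)\sqrt{2\log(\delta^{-1}\log T)}$. Let $\Phi$ be the standard normal distribution function.

Fix a coordinate $j$. Let $P_i=p_t/\sqrt{h\lambda_i}$, where $t$ is round $j$ of block $i$. That round is unsafe if $P_i<\vartheta_j$. Call it \emph{risky} if $P_i\le\mu_{i,j}+b\sigma_i$.

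Divide the blocks into consecutive groups of $n_0=\lceil2\log\log T/\log(1+h)\rceil$ blocks, the last possibly shorter. Then $\sigma_{i+n_0}\le\sigma_i/\log T$. The number of groups is $Q=\Theta(\log T/\log\log T)$, and $n_0Q\le2n$. Let $A_l$ be the event that coordinate $j$ has a risky round in group $l$, and let $\iota$ be the block of the first such round. Let $Y_l$ be the minimum of $P_i$ over groups $1,\dots,l-2$, with $Y_1=Y_2=\infty$. Define
\[
A_l'=A_l\cap\{Y_l\ge\mu_{\iota,j}+(b+1)\sigma_\iota\}.
\]

The learner knows at the first risky round whether $A_l'$ occurs. Given its information at that round, $\vartheta_j$ falls in $(\mu_{\iota,j}+b\sigma_\iota,\ \mu_{\iota,j}+(b+1)\sigma_\iota]$ with probability $\Phi(b+1)-\Phi(b)$. On $A_l'$ this implies $P_\iota<\vartheta_j\le Y_l$. The first block with $P_i<\vartheta_j$ then exists and lies in group $l-1$ or $l$, which can happen for at most two values of $l$. Hence
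\[
\big(\Phi(b+1)-\Phi(b)\big)\sum_l\Prob(A_l')\le2(\delta+T^{-3})\le4\delta .
\]
For large $T$, $\Phi(b+1)-\Phi(b)\ge e^{-(b+1)^2/2}/\sqrt{2\pi}\ge(\delta/\log T)^{1-\epsilon}$. It follows that $\sum_l\Prob(A_l')\le4(\log T)^{1-\epsilon}=o(Q)$.

Now suppose that $A_l\setminus A_l'$ occurs and that all rounds are safe. Then $l\ge3$ and $\vartheta_j\le Y_l<\mu_{\iota,j}+(b+1)\sigma_\iota$. Let $i_0$ be the first block of group $l-1$. Either
\[
\vartheta_j<\mu_{\iota,j}-b\sigma_\iota\qquad\text{or}\qquad0\le Y_l-\vartheta_j\le(2b+1)\sigma_{i_0}/\log T .
\]
The first case has probability at most $\Phi(-b)=o(1)$. At the start of block $i_0$, the value $Y_l$ is known and $\vartheta_j$ has posterior density at most $1/\sigma_{i_0}$. The second case thus has probability at most $(2b+1)/\log T$, which is $o(1)$ because $\delta\ge1/T$.

We conclude that $\sum_l\Prob(A_l\text{ and all rounds are safe})=o(Q)$. Summing over $j$, the expected number of risky rounds on the safe event is $o(nd_z)$. The expected number of rounds with $\vartheta_j>\mu_{i,j}+\epsilon b\sigma_i$ is also $o(nd_z)$. Every other round in the blocks costs at least $(1-\epsilon)bR\sqrt h-\Delta$. By Markov's inequality and \eqref{eq:scale}, with probability at least $1-\delta-o(1)$,
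\[
R_T\ge(1-\epsilon-o(1))\,b\,\Gamma_T-\Delta T .
\]
Letting $\epsilon$ tend to zero sufficiently slowly proves (b).

\paragraph{Part (c)}
\citet{lattimore} shows that adaptive covariates can force an extra dimension factor in confidence intervals. We need this factor in a constant fraction of all rounds. We obtain it by hiding one adversarial context among random ones.

Let $\Prob_0$ be the law under which the bases are independent and uniformly distributed. Consider round $t$, the $j$th of block $i$, with $j\le\lceil d_z/2\rceil$. Let $\zeta$ be the projection of $\vartheta-\mu_i$ on the orthogonal complement of $q_{i,1},\dots,q_{i,j-1}$. This subspace has dimension $\nu\ge d_z/2$. Let $\Prob_t$ be the law for the context rule that agrees with $\Prob_0$ before round $t$, takes $q_{i,j}=\zeta/\norm\zeta$, and presents zero contexts afterward. This is an admissible adaptive rule; on the null event $\zeta=0$ it may present any context.

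Given the learner's history before $z_t$ is shown, $\zeta$ is an isotropic centered Gaussian on the subspace. Its direction is uniform on the sphere and independent of its length. Hence the learner's view through round $t$, including $p_t$, has the same law under $\Prob_t$ as under $\Prob_0$. Moreover, under $\Prob_t$,
\[
z_t^\top(\vartheta-\mu_i)=R\sqrt h\,\chi_\nu,\qquad\text{with $\chi_\nu$ independent of }\mathcal H_t .
\]
The Chernoff bound gives $\Prob(\chi_\nu^2\le\nu/16)\le(e/16)^{\nu/2}<1/2$. So $\chi_\nu>\sqrt{d_z}/6$ with probability at least $1/2$. Safety under $\Prob_t$ therefore forces
\[
\Prob_0\big(p_t\le z_t^\top\mu_i+R\sqrt{hd_z}/6\big)\le2(\delta+T^{-3}).
\]
Under $\Prob_0$, we have $z_t^\top\vartheta\le z_t^\top\mu_i$ with conditional probability $1/2$, by \eqref{eq:post}. Round $t$ thus costs at least $R\sqrt{hd_z}/6-\Delta$ with $\Prob_0$-probability at least $0.39$.

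There are at least $nd_z/2$ rounds with $j\le\lceil d_z/2\rceil$. With probability at least $(0.39-0.15)/0.85>0.28$, a fraction $0.15$ or more of them have this cost. In that case \eqref{eq:scale} gives $R_T\ge(1-o(1))\sqrt{d_z}\,\Gamma_T/80-\Delta T$. Fixing $\vartheta$ and the bases completes the proof. \qed

\section{Concluding Remarks}
We determined the minimax regret of safe linear leveling for every position of the target, once $T$ exceeds a polynomial in $d$. For an interior target, the rate $d^{3/2}\sqrt T\log^{3/2}T$ improves to $\sqrt{d_zT\log T}$, which is also the best possible without a safety constraint. Several questions remain open. We have not optimized the additive $\tilde\Oh(d^3)$ term. For an interior target and adaptive contexts, we have the order of the regret but not its leading constant. Finally, calibration maximizes a norm over a convex set. This is easy for scalar actions, but we make no claim about its computational cost in general.

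\appendix
\section{Proof of Lemma~\ref{l:pot}}\label{app:pot}
Adding $\phi_t\phi_t^\top$ raises $\log\det V_t$ by $\log(1+h_t)$. At a discount, $V_{t+1}\succeq m^{-2}\bar V_t$, so the log-determinant falls by at most $2k\log m\le km$. A completed epoch therefore gains at least $k(m^2-m)\ge km^2/2$. Since $V_{T+1}\preceq(1+T)I$, there are at most $2\ell/m^2=J-1$ discounts. Together they remove at most $2k\ell/m$.

(i) Define $V_t'$ in the same way as $V_t$, with the same discount times, but add $\phi_t\phi_t^\top$ only for $t\in\mathcal I$. Then $V_t'\preceq V_t$, so each $t\in\mathcal I$ raises $\log\det V_t'$ by at least $\log(1+h_t)$. The discounts again remove at most $2k\ell/m$, and $V'_{T+1}\preceq(1+|\mathcal I|)I$.

(ii) Apply (i) to all rounds, and use $m\ge4$ and $x\le2\log(1+x)$ on $[0,1]$.

(iii) Let $\tilde h_t=\phi_{t,1}^2/(V_t)_{11}=1/(2(V_t)_{11})$. By the Cauchy--Schwarz inequality, $\tilde h_t\le h_t$. In the $i$th round of an epoch, $(V_t)_{11}\ge1+(i-1)/2$, so $\tilde h_t\le1/i$. There are at most $J$ epochs, and hence $\sum_t\tilde h_t^{1/2}\le2\sqrt{JT}$.

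Let $\Psi(V)=\log\det V-\log V_{11}$ and
\[
\psi_t=\Psi(\bar V_t)-\Psi(V_t)=\log(1+h_t)-\log(1+\tilde h_t)\ge0 .
\]
A discount does not increase $V_{11}$, so it lowers $\Psi$ by at most $km$. Hadamard's inequality gives $\Psi(V_{T+1})\le d_z\ell$. Thus $\sum_t\psi_t\le(d_z+2k/m)\ell$. Finally, $h_t\le\log(1+h_t)+h_t^2\le\psi_t+\tilde h_t+h_t^2$, so $\sqrt{h_t}\le\sqrt{\psi_t}+\tilde h_t^{1/2}+h_t$. Sum over $t$, and use the Cauchy--Schwarz inequality and (ii). \qed

\section{Proof of Lemma~\ref{l:cal}}\label{app:cal}
Write $|x|_t=\alpha\norm x_{G_t^{-1}}$. On $E_1$, we have $|x^\top(\hat\theta_t-\theta_*)|\le|x|_t$ for all $x$, so every point of $\hat\X_t^s$ is safe. Applying this inequality in round $\tau$ to $z_\tau\diamond a$ and $z_\tau\diamond a'$ gives \eqref{eq:calibrated}.

Let $w_0=\rho\eta/(24LS)\le\rho/24$. We claim that $|x_t|_t\ge w_0$ in every calibration round. This is clear if $|x_t^0|_t\ge w_0$. Otherwise, take $x\in\X_t$ with $\Omega\coloneqq|x|_t>\eta/2$, and set
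\[
x'=(1-\mu)x_t^0+\mu x\in\X_t,\qquad\mu=\frac\rho{4LS+4\Omega}\le\frac14 .
\]
Then
\[
|(x'-x_t^0)^\top\theta_*|+2|x'|_t\le2\mu LS+2\mu\Omega+2w_0\le\rho .
\]
By Assumption~\ref{a:seed} and $E_1$, it follows that $x'\in\hat\X_t^s$. Since $\eta\le LS$, we also have $\mu\Omega\ge\rho\eta/(8LS+4\eta)\ge2w_0$. Hence $|x'|_t\ge\mu\Omega-w_0\ge w_0$, which proves the claim.

As $\norm{x_t}_{G_t^{-1}}\le1$, we have $\sum_{t=1}^T\norm{x_t}^2_{G_t^{-1}}\le2\log(\det G_{T+1}/\det G_1)\le2d\ell$. There are therefore at most $2d\ell\alpha^2/w_0^2$ calibration rounds. \qed

\section{Proof of Lemma~\ref{l:clt}}\label{app:clt}
By scaling, let $R=1$. Conditionally on $\F_{s-1}$, the variable $\xi_s$ has mean zero, variance at most one, and third absolute moment bounded by a universal constant. For $a>0$, let $F(x)=\sqrt{x^2+a^2}$. This function is convex, and it satisfies $|x|\le F(x)\le|x|+a$ and $|F'''|\le3/a^2$.

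Let $Z_s$ be independent standard normals, independent of everything else. Put $F_s(x)=\E F(x+\sum_{j>s}c_jZ_j)$ and $X_s=\sum_{j<s}c_j\xi_j$. Each $F_s$ is convex and has the same bound on its third derivative. Taylor's formula gives
\[
\E[F_s(X_s+c_s\xi_s)-F_s(X_s+c_sZ_s)\mid\F_{s-1}]\le\tfrac12c_s^2F_s''(X_s)\big(\E[\xi_s^2\mid\F_{s-1}]-1\big)+C'|c_s|^3/a^2,
\]
with $C'$ universal. The first term on the right is nonpositive. Taking expectations and summing over $s$, the left side telescopes, and
\[
\E\Big|\sum_sc_s\xi_s\Big|\le\E F\Big(\sum_sc_sZ_s\Big)+\frac{C'\lambda}{a^2}\le\sqrt{2/\pi}+a+\frac{C'\lambda}{a^2}.
\]
Take $a=\lambda^{1/3}$. \qed

\end{document}
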